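# Multilevel gap probabilities, Fredholm determinants and the lower tail of the KPZ fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading large gap asymptotics are found for the multilevel Fredholm determinants giving the law of the KPZ fixed point. The initial profile, which is rescaled together with the gap, may be any deterministic upper semicontinuous function of at most linear growth. More generally, the rescaled height function stays below a continuous barrier, given on a compact set of space-time points with positive times, with probability $e^{-n^2(I+o(1))}$. Here $n$ is the scale and $I$ is the infimum, over profiles meeting the constraints, of
$$\frac{4\sqrt3}{5\pi}\iint\Big(\tfrac14u_x^2-u_t\Big)_+^{5/2}dx\,dt .$$
The same action is the cost of following a prescribed $C^1$ profile with bounded gradient that starts at or above the initial data. The infimum is evaluated for a family of parabolic data.

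## 1. Multilevel gap probabilities in random growth.

Let $p=(s,x)$ and $q=(t,y)$ denote points of space-time, and write $p<q$ if $s<t$. Let $\mathcal L(p,q)$, $p<q$, be the directed landscape [DOV], the scaling limit of last passage percolation and polynuclear growth [DV]. It fluctuates about
$$d(p,q):=-\frac{(y-x)^2}{t-s}.$$
Throughout, $f:\mathbb R\to[-\infty,\infty)$ is deterministic, upper semicontinuous and not identically $-\infty$, with $f(x)\le\alpha(1+|x|)$ for some $\alpha>0$. The KPZ fixed point with initial profile $f$ is [MQR, NQR]
$$\mathfrak h(t,x):=\sup_y\big(f(y)+\mathcal L(0,y;t,x)\big).$$

At a fixed time, its distribution at points $x_1<\dots<x_k$ is given by [MQR]
$$\mathbb P\big(\mathfrak h(t,x_j)\le a_j,\ j=1,\dots,k\big)=\det(\mathbf 1-\check K\circ\chi_I),\qquad I_j=(a_j,\infty).\tag{1.1}$$
The $k\times k$ matrix kernel $\check K$ is a kernel depending on $f$, minus a triangular matrix of heat kernels. Thus (1.1) has the form of a gap probability for a multilevel ensemble of Eynard–Mehta type [EM]. For finite ensembles this determinant normalizes the Janossy densities, whose kernel, the Fredholm resolvent, was identified by Soshnikov [S] and, for general weights, by Harnad [H]. Those identities do not tell how the determinant or the resolvent behave when the gaps are large. That is the question treated here.

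For $k=1$ and narrow wedge or flat $f$, (1.1) is a Tracy–Widom distribution, whose tail is known precisely [BBD]. For the narrow wedge at one time, $\mathfrak h$ is the top curve of the Airy line ensemble. Large deviations of the Airy point process are treated in [Z], and those of the Airy lines, in connection with the zero dispersion limit of the KP equation, in the recent preprint [HLD]. By time reversal, the Airy process also describes a general $f$ observed at a single point. It does not describe a general $f$ observed at several points, or several times.

The upper tail of the whole landscape is understood [DDV]. It is produced by a few exceptional paths, whereas a large gap requires all paths in a region of space-time to be short. For the corresponding deviations of TASEP, Olla and Tsai [OT] obtained upper and lower bounds that do not match. Related variational principles are known for the five vertex model [GKW] and, with rates that are not explicit, for first passage percolation [BGS, V]. The exponent $5/2$ below first appeared in Derrida and Lebowitz's Bethe ansatz calculation for the total current on a ring [DL].

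For real $n\ge1$ define
$$\mathcal L_n(p,q):=n^{-1}\mathcal L(np,nq),\qquad h_n(t,x):=\sup_y\big(f(y)+\mathcal L_n(0,y;t,x)\big).$$
Then $h_n(t,x)=n^{-1}\mathfrak h(nt,nx)$, with $\mathfrak h$ started from $nf(\cdot/n)$. Equivalently, with $m=n^{2/3}$, it has the law of $m^{-1}\mathfrak h(t,m^{1/2}x)$ started from $mf(m^{-1/2}\,\cdot)$. For a function $u(t,x)$ and a region $Q$, put
$$v[u]:=\tfrac14u_x^2-u_t,\qquad S_Q(u):=\iint_Q v[u]_+^{5/2}\,dx\,dt,\qquad c_*:=\frac{4\sqrt3}{5\pi}.$$
We write $S(u)$ when $Q$ is the strip $\Sigma:=[0,T]\times\mathbb R$.

**Theorem 1:** *Let $B\subset(0,\infty)\times\mathbb R$ be compact and nonempty, let $T$ be its latest time, and let $g:B\to\mathbb R$ be continuous. Then*
$$\lim_{n\to\infty}n^{-2}\log\mathbb P(h_n\le g\text{ on }B)=-c_*V(f,g),\tag{1.2}$$
*where*
$$V(f,g):=\inf\{S(u):\ u\in C^1(\Sigma),\ u(0,\cdot)\ge f,\ u\le g\text{ on }B\}<\infty .$$

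Taking $B=\{T\}\times\{x_1,\dots,x_k\}$ and $g=(a_1,\dots,a_k)$ gives the leading asymptotics of (1.1), with $t,x_j,a_j,f$ replaced by $nT,nx_j,na_j,nf(\cdot/n)$. It also gives those of the resolvent kernel $\mathsf R$ at the endpoints, since its diagonal values there are the logarithmic derivatives of the determinant. The logarithm is concave in $(a_j)$ by (2.3) below, so
$$n^{-1}\mathsf R_{jj}(na_j,na_j)\longrightarrow-c_*\,\partial V/\partial a_j$$
wherever $V$ is differentiable.

The action is also the cost of an individual history.

**Theorem 2:** *Let $T>0$, and let $u\in C^1(\Sigma)$ have bounded gradient and satisfy $u(0,\cdot)\ge f$. For $Q=[t_*,T]\times[-R,R]$ with $0<t_*<T$, put $P_n(\varepsilon):=\mathbb P(\sup_Q|h_n-u|\le\varepsilon)$. Then*
$$-c_*S(u)\le\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac{\log P_n(\varepsilon)}{n^2}\le\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{\log P_n(\varepsilon)}{n^2}\le-c_*S_Q(u).$$

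The two bounds meet as $Q$ exhausts the strip. Only the positive part of $v[u]$ enters because upward deviations have a cost of order $n$.

The variational problem has a family of explicit solutions. For $k_0,k_1\in[0,1]$, not both zero, put
$$\nu:=k_0+k_1-\tfrac13(k_0^3+k_1^3),\qquad\beta_i:=\frac{3\nu k_i}{(1-k_i^2)^2}.$$
Take $f(x)=-\beta_0x^2$ and $g(1,x)=-H+\beta_1x^2$ on $B=\{1\}\times[-L,L]$, with $H>0$ and $L$ sufficiently large. The value $\beta_i=\infty$ means that only the point $x=0$ is retained. Then
$$V(f,g)=\frac{5\pi}{16\sqrt3}\,\frac{\nu H^3}{(k_0+k_1)^2},\qquad\text{so that}\qquad c_*V(f,g)=\frac{\nu H^3}{4(k_0+k_1)^2}.\tag{1.3}$$
The choices $(k_0,k_1)=(1,1)$ and $(0,1)$ give the GUE and GOE rates $H^3/12$ and $H^3/6$.

The proof shows that the cost is a sum over small cells, following the general plan used for first passage percolation in [BGS, V]. Shear and scale invariance fix the cost of a cell up to one constant, and log-concavity lets us replace a rough height function by a smooth one. The GUE Tracy–Widom tail then determines the constant. No asymptotic analysis of $\check K$ is needed.

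## 2. Proof of the theorems.

We use the following known facts.

(a) [DOV] $\mathcal L$ is continuous, and its restrictions to non-overlapping time intervals are independent. For $s<r<t$,
$$\mathcal L(p,q)=\max_z\big(\mathcal L(p;r,z)+\mathcal L(r,z;q)\big).$$
The law of $\mathcal L-d$ is invariant under translations and under shears $(t,x)\mapsto(t,x+bt)$. The function $\lambda^{-1}\mathcal L(\lambda^3s,\lambda^2x;\lambda^3t,\lambda^2y)$ has the law of $\mathcal L$.

(b) [DOV, Corollary 10.7, in weakened form] We have $|\mathcal L-d|\le\Xi\,(1+|p|+|q|)^{1/2}$ for all $p<q$, where $\mathbb P(\Xi>r)\le Ce^{-r^{3/2}/C}$.

(c) [DOV, BBD] $\mathcal L(0,0;1,0)$ has the GUE Tracy–Widom law, and $\log\mathbb P(\mathcal L(0,0;1,0)\le-m)\sim-m^3/12$ as $m\to\infty$.

(d) [DV] Put independent exponential weights of mean one on $\mathbb Z^2$, and identify $(t,x)$ with the vertex $(\lfloor Nt+(2N)^{2/3}x\rfloor,\lfloor Nt-(2N)^{2/3}x\rfloor)$. Give an up-right path from $p$ to $q$ the length $2^{-4/3}N^{-1/3}(w-4N(t-s))$, where $w$ is the sum of its weights other than the first. The maximal length $\mathcal L^N(p,q)$ converges in law to $\mathcal L$, uniformly on compact sets of pairs $p<q$.

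(e) [DDV] Let $\mu$ be a finite sum of nonnegative multiples of length measure on disjoint bounded segments parallel to the time axis. Give a path $\gamma$ the value $\mu(\operatorname{graph}\gamma)-\int\dot\gamma^2dt$, and let $e_\mu(p,q)$ be the supremum over paths from $p$ to $q$. There is $C=C(\mu)$ such that, for every $\eta>0$ and every bounded set of pairs, $|\mathcal L_n-e_\mu|\le\eta$ on that set with probability at least $e^{-Cn}$ for large $n$. This is used only for Theorem 2.

Fix $C_0$ such that $\mathcal T:=\{\mathcal L\le d+C_0(1+|p|+|q|)^{1/2}\text{ for all }p<q\}$ has probability at least $1/2$. On $\mathcal T$,
$$\mathcal L_n(p,q)\le d(p,q)+C_0n^{-1/2}(1+|p|+|q|)^{1/2}.\tag{2.1}$$

The theorems will follow from the estimates (2.2)–(2.9), which we state first.

For a function $\psi$ of pairs $p<q$ with values in $(-\infty,\infty]$, let $\Pi(\psi):=\mathbb P(\mathcal L_n\le\psi)$. Then
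$$\Pi(\min(\psi_1,\psi_2))\ge\Pi(\psi_1)\Pi(\psi_2),\tag{2.2}$$
and, for finite convex combinations,
$$\Pi\Big(\sum_iw_i\psi_i\Big)\ge\prod_i\Pi(\psi_i)^{w_i}.\tag{2.3}$$

Given a rectangle $Q$ and $M>0$, there is a $K$ such that, for all $n\ge 1$,
$$\mathbb P(\mathcal G^c)\le e^{-Mn^2},\qquad\mathcal G:=\{\mathcal L_n(p,q)\ge8d(p,q)-K(t-s)^{1/4}\text{ for all }p<q\text{ in }Q\}.\tag{2.4}$$

For a compact interval $J$, let $E_n(J,b,v)$ be the event that
$$\mathcal L_n(0,x;1,y)\le b(y-x)+\tfrac14b^2-v$$
for all $x,y\in J$. Let $E_n^*(J,b,v)$ be the event that this holds for all $x\in J$ and $y\in\mathbb R$. Fix $\Lambda\ge1$, and consider only parameters with $|b|\le\Lambda$ and $0\le v\le\Lambda^2$. Let $J_1,\dots,J_k$ be non-overlapping intervals of length $W>8\Lambda$, and let $J_i'$ be $J_i$ with $4\Lambda$ removed from each end. For $n\ge n_0(\Lambda,W)$ and every $k$,
$$\mathbb P\Big(\bigcap_{i=1}^kE_n(J_i,b_i,v_i)\Big)\le\prod_{i=1}^k4\,\mathbb P\big(E_n^*(J_i',b_i,v_i)\big).\tag{2.5}$$
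Moreover, there is an absolute constant $c\in[0,\infty)$ such that, for fixed $J$ and uniformly in $b,v$,
$$c|J|v^{5/2}-o(1)\le-n^{-2}\log\mathbb P(E_n^*(J,b,v))\le c(|J|+8\Lambda)v^{5/2}+o(1).\tag{2.6}$$

For $Q=[t',t'']\times[-R,R]$, define
$$F_n(u,Q,\eta):=\{\mathcal L_n(p,q)\le u(q)-u(p)+\eta\text{ for all }p<q\text{ in }Q\}.$$
For every compact $\mathcal K\subset C^1(Q)$ and $\theta>0$ there is an $\eta>0$ such that
$$\limsup_n n^{-2}\log\mathbb P(F_n(u,Q,\eta))\le-cS_Q(u)+\theta,\qquad u\in\mathcal K.\tag{2.7}$$
For every $u\in C^1([t',t'']\times\mathbb R)$ and $\eta>0$,
$$\liminf_n n^{-2}\log\mathbb P(F_n(u,Q,\eta))\ge-cS_{[t',t'']\times\mathbb R}(u).\tag{2.8}$$

Finally, in the setting of Theorem 1, let $Q=[0,T]\times[-R,R]$ with $R$ sufficiently large. Suppose that $0<\varepsilon\le1$ and that $u\in C^1(Q)$ satisfies $u(0,\cdot)\ge f-\varepsilon$ on $[-R,R]$ and $u\le g+\varepsilon$ on $B$. Then, with $C$ independent of $u$ and $\varepsilon$,
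$$V(f,g-\varepsilon)^{2/5}\le S_Q(u)^{2/5}+C\varepsilon.\tag{2.9}$$
In particular, $V(f,g)$ is finite and $V(f,g-\varepsilon)\to V(f,g)$ as $\varepsilon\to0$.

*Proof of (2.2) and (2.3):* By rescaling, take $n=1$. Suppose first that only finitely many pairs are constrained. Each $\mathcal L^N(p,q)$ is an increasing convex function of finitely many independent weights with log-concave densities. The two inequalities therefore hold for $\mathcal L^N$, by the inequalities of Harris and Prékopa respectively. Apply them to $\psi_i+\varepsilon$, let $N\to\infty$, and then let $\varepsilon\to0$. In general, since $\mathcal L$ is continuous, the event on the left side is a decreasing limit of events with finitely many constraints.

*Proof of (2.4):* By (a) and (c), for a pair with time difference $\tau$ and for $a\ge0$,
$$\mathbb P(\mathcal L_n\le d-a)\le Ce^{-n^2a^3/(13\tau)}.$$
Let $j_*$ be an integer depending only on $Q$. For each $j\ge j_*$, consider the pairs in $2^{-j}\mathbb Z^2$ that lie in a fixed large neighbourhood of $Q$ and have time difference at most $16\cdot2^{-j}$. Require $\mathcal L_n\ge d-K_12^{-j/4}$ for all of them. This fails with probability at most
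$$\sum_{j\ge j_*}C\,16^j\exp\big(-n^2K_1^32^{j/4}/208\big),$$
which is at most $e^{-Mn^2}$ when $K_1$ is large.

Now take $p<q$ in $Q$, put $\tau=t-s$, and define $j_0$ by $2^{-j_0}\le\tau/8<2^{1-j_0}$. We may assume $j_*\le j_0$. For $j\ge j_0$, choose $p_j\in2^{-j}\mathbb Z^2$ with time in $(s+2\cdot2^{-j},s+3\cdot2^{-j}]$ and position within $2^{-j}$ of $x$. Choose $q_j$ symmetrically, before $q$. Then
$$p_{j+1}<p_j<q_j<q_{j+1},$$
$$d(p_{j+1},p_j),\ d(q_j,q_{j+1})\ge-8\cdot2^{-j},\qquad d(p_{j_0},q_{j_0})\ge8d(p,q)-\tau/2 .$$
All these pairs are among those considered. Sum along the chain, using the composition law and $\mathcal L_n(p_j,q_j)\to\mathcal L_n(p,q)$. This gives the inequality defining $\mathcal G$.

*Proof of (2.5):* Fix $n$, and rescale the model (d) so that its maximal lengths $\mathcal L_n^N$ converge to $\mathcal L_n$. Let $\psi_i(x,y):=b_i(y-x)+b_i^2/4-v_i$. Consider the pairs
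$$p=(0,x),\quad q=(1,y),\qquad x\in J_i',\quad|y-x|\le3\Lambda .\tag{2.10}$$
On these, $\psi_i\ge-4\Lambda^2$. Let $A_i$ be the event that every path joining such a pair, and staying over the interior of $J_i$, has length at most $\psi_i+\varepsilon$. Let $B_i$ be the event that every other path joining such a pair has length at most $-4\Lambda^2$. All these events are decreasing, and the $A_i$ are independent.

A path of the second kind passes through a vertex $z$ whose position is an endpoint of $J_i$, up to the lattice spacing. With $p^-=(-1,x)$ and $q^+=(2,y)$, superadditivity bounds its length by
$$\mathcal L_n^N(p^-,z)-\mathcal L_n^N(p^-,p)+\mathcal L_n^N(z,q^+)-\mathcal L_n^N(q,q^+).$$
The pairs occurring here range over a compact set, and $d(p^-,z)\le-8\Lambda^2+o(1)$. Hence (d), (b) and translation invariance give $\liminf_N\mathbb P(B_i)\ge1/2$ for $n\ge n_0(\Lambda,W)$. By independence and Harris's inequality,
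$$\mathbb P\Big(\bigcap_iE_n(J_i,b_i,v_i)\Big)\le\liminf_N\prod_i\mathbb P(A_i)\le\prod_i2\limsup_N\mathbb P(A_i\cap B_i).$$
The last upper limit is at most the probability that $\mathcal L_n\le\psi_i+\varepsilon$ on the pairs (2.10). Let $\varepsilon\to0$.

For $|y-x|>3\Lambda$ we have $d-\psi_i\le-\frac12(y-x)^2$. By (2.1), after increasing $n_0$, the remaining constraints of $E_n^*(J_i',b_i,v_i)$ hold on a translate of $\mathcal T$. By (2.2), imposing them costs at most another factor $2$.

*Proof of (2.6):* For $m\ge0$ define
$$\Gamma(m,\ell):=-\log\mathbb P\big(\mathcal L(0,x;1,y)\le-m\text{ for all }x\in[0,\ell],\ y\in\mathbb R\big).$$
This is finite. Indeed, $\mathcal T$ gives the constraints outside a compact set of $(x,y)$. Each point of that set has a neighbourhood on which they hold with positive probability, by (c) and continuity, and (2.2) combines finitely many such events.

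By (2.2), $\Gamma$ is subadditive in $\ell$. Thus
$$\kappa(m):=\lim_{\ell\to\infty}\Gamma(m,\ell)/\ell=\inf_{\ell>0}\Gamma(m,\ell)/\ell$$
exists and is nondecreasing in $m$.

Fix an integer $k\ge1$. In each of the slabs $[j,j+1]$, $0\le j<k$, impose the above constraint for starting points in $[-\ell^{1/2},\ell+\ell^{1/2}]$, and impose $\mathcal T$ as well. Consider a chain $x_0,\dots,x_k$ at times $0,\dots,k$ with $x_0\in[0,\ell]$, and let $D=\max|x_j-x_0|$. If $D\le\ell^{1/2}$, the sum of $\mathcal L$ along the chain is at most $-km$. Otherwise it is at most
$$-D^2/k+kC_0(1+2k+2\ell+2D)^{1/2},$$
which is again at most $-km$ for large $\ell$. Scale invariance and (2.2) now give
$$\Gamma(k^{2/3}m,k^{-2/3}\ell)\le k\,\Gamma(m,\ell+2\ell^{1/2})+\log2 .$$
Hence $\kappa(k^{2/3}m)\le k^{5/3}\kappa(m)$. Together with monotonicity, this implies
$$\lim_{m\to\infty}\frac{\kappa(m)}{m^{5/2}}=\inf_{m>0}\frac{\kappa(m)}{m^{5/2}}=:c .\tag{2.11}$$

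Shear and scale invariance give $-\log\mathbb P(E_n^*(J,b,v))=\Gamma(m,|J|n^{1/3})$, with $m=vn^{2/3}$. We have
$$\kappa(m)|J|n^{1/3}\le\Gamma(m,|J|n^{1/3})\le\kappa(m)(|J|+8\Lambda)n^{1/3}+\log4 .$$
The first inequality holds because $\kappa$ is an infimum. For the second, apply (2.5) with $b_i=0$ and $v_i=v$ to $k$ adjacent intervals of length $|J|+8\Lambda$, and let $k\to\infty$. Finally, (2.11) gives $n^{-5/3}\kappa(vn^{2/3})\to cv^{5/2}$ uniformly on $[0,\Lambda^2]$.

*Proof of (2.7):* Choose $\Lambda\ge2$ bounding $|u_x|$ and $|u_t|$ for all $u\in\mathcal K$, so that $v[u]\le\Lambda^2$. Fix $W>8\Lambda$. Cut $Q$ into slabs of duration $\delta$, and each slab into cells of width $W\delta$, discarding incomplete cells. Let $b$ and $v_0$ be the values of $u_x$ and $v[u]$ at a corner of a cell. For $p=(s,x)$ and $q=(s+\delta,y)$ on the two faces of its slab, within distance $2W\delta$ of the cell,
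$$\big|u(q)-u(p)-b(y-x)-(\tfrac14b^2-v_0)\delta\big|\le\delta\,\epsilon_\delta .\tag{2.12}$$
Here $\epsilon_\delta\to0$ as $\delta\to0$ with $W$ fixed, uniformly over cells and over $\mathcal K$.

Take $\eta=\delta^2$, and note that $\mathcal L_n(\delta p,\delta q)=\delta\mathcal L_{n\delta}(p,q)$. Then $F_n(u,Q,\eta)$ implies, in each cell, a translate of $E_{n\delta}([0,W],b,v)$ with $v=v_0-\epsilon_\delta-\delta$. Keep the cells where $v\ge0$. Different slabs are independent, and (2.5) applies within each slab. By (2.6), the left side of (2.7) is at most
$$-c\Big(1-\frac{8\Lambda}W\Big)\sum_{\text{cells}}W\delta^2\,(v_0-\epsilon_\delta-\delta)_+^{5/2}.$$
The sum tends to $S_Q(u)$ as $\delta\to0$, uniformly on $\mathcal K$. Choose $W$ large and then $\delta$ small.

*Proof of (2.8):* By (2.1) there is an $R'>R$ such that, on $\mathcal T$,
$$\mathcal L_n(p,z)+\mathcal L_n(z,q)\le\min_Qu-\max_Qu\tag{2.13}$$
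whenever $p<z<q$, $p,q\in Q$, and $z$ has position outside $[-R',R']$.

Choose $\Lambda$ as before, now for the region $|x|\le R'+1$, and fix $W>8\Lambda$. Divide $[t',t'']$ into equal slabs of small duration $\delta$, and cover $|x|\le R'$ by cells of width $W\delta$. Impose $\mathcal T$ and, for each cell, the appropriate translate of $E^*_{n\delta}([0,W],b,(v_0)_+)$. By (2.2) and (2.6), these events hold together with probability at least
$$\exp\Big(-cn^2\Big(1+\frac{8\Lambda}W\Big)\sum_{\text{cells}}W\delta^2(v_0)_+^{5/2}-o(n^2)\Big).$$

Given $p<q$ in $Q$, write $\mathcal L_n(p,q)$ as a sum along a maximizing chain through the intervening faces of the slabs. If the chain leaves $[-R',R']$, then (2.13) gives the required bound. Otherwise compare each term with the corresponding increment $\Delta u$.

A step across a whole slab with displacement at most $W\delta$ contributes at most $\Delta u+\delta\epsilon_\delta$, by (2.12). A step across a whole slab with larger displacement has $d\le\Delta u$, so contributes at most $\Delta u+o(1)$ by (2.1). There are at most two shorter steps, and for these $d\le\Delta u+\Lambda^2\delta$. The total error is at most $(t''-t')\epsilon_\delta+2\Lambda^2\delta+o(1)$, which is below $\eta$ for small $\delta$ and large $n$. Let $n\to\infty$, then $\delta\to0$, then $W\to\infty$.

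*Proof of (2.9):* Let $t_*>0$ be the earliest time in $B$, and put $u_1:=u+2\varepsilon-5\varepsilon t/t_*$. Then $u_1(0,\cdot)\ge f+\varepsilon$, and $u_1\le g-2\varepsilon$ on $B$. Minkowski's inequality gives $S_Q(u_1)^{2/5}\le S_Q(u)^{2/5}+C\varepsilon$. Define
$$w^+:=1+\alpha\big(1+\sqrt{1+x^2}\big)+\tfrac14\alpha^2t,\qquad w^-:=\frac{x^2}{T+1-t}-C_1,$$
with $C_1$ so large that $w^-\le g-2$ on $B$. Both satisfy $v[w^\pm]\le0$. We require $R$ to be so large that $B\subset Q$ and $w^-\ge w^+$ for $|x|\ge R-1$.

The function $u_2:=\min(\max(u_1,w^-),w^+)$ extends by $w^+$ to a Lipschitz function on $\Sigma$. It satisfies the same two constraints as $u_1$, the first now on all of $\mathbb R$. Almost everywhere its gradient is that of $u_1$, $w^-$ or $w^+$, so $S(u_2)\le S_Q(u_1)$. Extend the compactly supported function $u_2-w^+$ slightly in time, mollify it, and add back $w^+$. This gives $C^1$ competitors for $V(f,g-\varepsilon)$ whose actions tend to $S(u_2)$, by bounded convergence.

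*Proof of (1.2), with $c$ in place of $c_*$:* For the lower bound, let $u$ be a competitor for $V(f,g-\varepsilon)$. If $R$ is large then, on $\mathcal T$, the starting points $|y|>R$ contribute at most $\min g$ to $h_n$ on $B$. Therefore
$$\mathcal T\cap F_n(u,[0,T]\times[-R,R],\varepsilon)\subset\{h_n\le g\text{ on }B\}.$$
The lower bound follows from (2.2), (2.8) and (2.9).

For the upper bound, take $R$ and $Q$ as in (2.9), with $f$ finite somewhere in $[-R,R]$. Fix $M$ and $\theta>0$, and let $\mathcal G$ be the event (2.4) for $[0,T]\times[-R-1,R+1]$. We work on $\mathcal G\cap\{h_n\le g\text{ on }B\}$. With $h_n(0,\cdot):=f$, we always have
$$h_n(q)\ge h_n(p)+\mathcal L_n(p,q).\tag{2.14}$$
Hence, in this rectangle,
$$h_n(q)\ge h_n(p)-\omega(t-s)\quad\text{if }|y-x|\le t-s,\qquad\omega(\tau):=8\tau+K\tau^{1/4}.\tag{2.15}$$
Fix a small $\sigma>0$. Apply (2.14) with an initial point where $f$ is finite, and with a point of $B$ at time $T$. This bounds $|h_n|$ on $D_\sigma:=[\sigma,T-\sigma]\times[-R-1,R+1]$ by a constant independent of $n$.

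Take $\xi\ll\sigma$. Let $U$ be the restriction of $h_n$ to $\xi\mathbb Z^2\cap D_\sigma$, rounded down to multiples of $\xi$. It ranges over a finite set independent of $n$. Let $p^\pm$ be obtained by rounding both coordinates of $p$ down to $\xi\mathbb Z$ and adding $\pm2\xi$ to the time. Put $Q_\sigma:=[4\sigma,T-4\sigma]\times[-R,R]$. By (2.14) and (2.15),
$$\mathcal L_n(p+z,q+z)\le U(q^++z)-U(p^-+z)+2\omega(3\xi)+\xi=:\psi_z(p,q)$$
for all $p<q$ in $Q_\sigma$ and all $z\in\xi\mathbb Z^2\cap[-\sigma,\sigma]^2$. Set $\psi_z=\infty$ on other pairs. By translation invariance, the probability that our event occurs with a given $U$ is at most $\Pi(\psi_z)$, for each such $z$.

Choose a smooth $\varphi\ge0$, not identically zero, supported in $[-\sigma,\sigma]^2$. With sums over $\xi\mathbb Z^2$, set
$$\bar U(p):=\frac{\sum_z\varphi(z-p)U(z)}{\sum_z\varphi(z)} .$$
Near $Q_\sigma$, the $C^2$ norm of $\bar U$ is bounded independently of $U$ and of small $\xi$. Apply (2.3) to the $\psi_z$, with weights proportional to $\varphi(z)$. The probability just considered is then at most
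$$\mathbb P\big(F_n(\bar U,Q_\sigma,\,2\omega(3\xi)+O(\xi))\big).$$
The functions $\bar U$ lie in a fixed compact subset of $C^1(Q_\sigma)$. For small $\xi$, (2.7) therefore bounds the exponential rate of this probability by $-cS_{Q_\sigma}(\bar U)+\theta$.

It remains to compare $S_{Q_\sigma}(\bar U)$ with $V$. Put
$$\lambda:=1-8\sigma/t_*,\qquad u(t,x):=\lambda\bar U(4\sigma+\lambda t,x),\quad(t,x)\in Q.$$
This substitution multiplies $v$ by $\lambda^2$, so $S_Q(u)\le\lambda^4S_{Q_\sigma}(\bar U)$. Up to $O(\xi)$, $\bar U(p)$ is an average of values of $h_n$ at points within $2\sigma$ of $p$ in each coordinate. Also $t-(4\sigma+\lambda t)\ge4\sigma$ for $t\ge t_*$. So (2.15) yields
$$\bar U(4\sigma,x)\ge f(x)-\omega(6\sigma)-O(\xi),\qquad|x|\le R,$$
$$\bar U(4\sigma+\lambda t,x)\le g(t,x)+\omega(8\sigma T/t_*)+O(\xi),\qquad(t,x)\in B.$$
Since $f$ is bounded above on $[-R,R]$ and $g$ is bounded, $u$ satisfies the hypotheses of (2.9) for any given $\varepsilon$, once $\sigma$ and then $\xi$ are small. Summing over $U$,
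$$\limsup_n n^{-2}\log\mathbb P(h_n\le g\text{ on }B)\le\max\Big(-M,\ \theta-c\big(V(f,g)^{2/5}-C\varepsilon\big)_+^{5/2}\Big).$$
Let $\varepsilon,\theta\to0$ and $M\to\infty$.

*Proof of (1.3), and that $c=c_*$:* We use a profile quadratic in $x$, an ansatz familiar from the short time theory of the KPZ equation [KMS]. Let $\vartheta$ run from $\arccos k_0$ to $\arccos(-k_1)$, and define $t\in[0,1]$ by $dt=\nu^{-1}\sin^3\vartheta\,d\vartheta$. Put
$$\rho^2:=\frac H{3\nu(k_0+k_1)},\qquad r(t):=\rho\sin^3\vartheta,\qquad A(t):=3\nu\rho^2(k_0-\cos\vartheta),$$
and assume $L\ge\rho$. With $\gamma:=3\nu^2\rho^{8/3}$, differentiation gives
$$\dot r=3\nu\rho\cot\vartheta,\qquad\ddot r=-\gamma r^{-5/3},\qquad\dot A=-r\ddot r=\gamma r^{-2/3}.$$
Also $A(0)=0$ and $A(1)=H$, while $\dot r/r$ equals $\beta_0$ at $t=0$ and $-\beta_1$ at $t=1$. Define
$$u^*:=\begin{cases}-A-\dot r\,x^2/r,&|x|\le r,\\-A+r\dot r-2\dot r|x|,&|x|\ge r.\end{cases}$$
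This is $C^1$ for $0<t<1$, and
$$v[u^*]=\begin{cases}\gamma r^{-2/3}(1-x^2/r^2),&|x|\le r,\\2\ddot r\,(|x|-r)\le0,&|x|\ge r.\end{cases}$$
Since $\int_{-1}^1(1-z^2)^{5/2}dz=5\pi/16$,
$$S(u^*)=\frac{5\pi}{16}\gamma^{3/2}H=\frac{5\pi}{16\sqrt3}\,\frac{\nu H^3}{(k_0+k_1)^2}.$$

Outside $|x|\le r$, $u^*$ continues a parabola by its tangents. So it is a competitor when $k_0,k_1<1$. If $k_i=1$, remove a short time interval at that end, rescale to $\lambda u^*(\sigma+\lambda t,x)$ as above, and apply (2.9). In all cases $V\le S(u^*)$.

Conversely, let $u$ be any competitor. Along the curve $x=zr(t)$, with $|z|\le1$,
$$-\frac{du}{dt}=v[u]+z^2\dot r^2-\big(\tfrac12u_x+z\dot r\big)^2 .$$
For $u^*$ the square vanishes, and the limits of $u^*$ at the two ends of the curve are the values of $f$ and $g$ there. (At an end where $k_i=1$, this is because $r\dot r\to0$.) As $\int\dot r^2dt<\infty$, it follows that $\int v[u]_+dt\ge\int v[u^*]\,dt$ along every such curve. Integrate against $\gamma^{3/2}(1-z^2)^{3/2}dz$, which at each time equals $v[u^*]_+^{3/2}dx$. This gives
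$$\iint v[u]_+\,v[u^*]_+^{3/2}\,dx\,dt\ge S(u^*).$$
By Hölder's inequality $S(u)\ge S(u^*)$, which proves (1.3).

For $k_0=k_1=1$, the probability in (1.2) is $\mathbb P(\mathcal L(0,0;1,0)\le-Hn^{2/3})$. Comparison with (c) gives
$$c\cdot\frac{5\pi}{48\sqrt3}=\frac1{12}.$$
Thus $c=c_*$, and Theorem 1 is proved.

*Proof of Theorem 2:* By (2.14), $\{\sup_Q|h_n-u|\le\varepsilon\}\subset F_n(u,Q,2\varepsilon)$. The upper bound therefore follows from (2.7).

For the lower bound, assume $S(u)<\infty$. We keep $h_n$ below $u$ by (2.8), and lift it to $u$ at regular times by (e). Take $\mathcal G$ with $M=c_*S(u)+1$, for a rectangle containing $[0,T]\times[-R-1,R+1]$ and an initial point where $f$ is finite. Let $\tau$ be small, with $T/\tau$ an integer. Put $t_k=k\tau$, and let $x_i=i\tau$ range over $[-R-1,R+1]$. By (2.15), it suffices to find an event $\mathcal H$ of probability at least $e^{-n^2(c_*S(u)+o(1))}$ such that, on $\mathcal H\cap\mathcal G$ and for $1\le k\le T/\tau$,
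$$h_n(t_k,x)\le u(t_k,x)+\tau(1+|x|)\quad(x\in\mathbb R),\qquad h_n(t_k,x_i)\ge u(t_k,x_i)-\tau .\tag{2.16}$$

On $\mathcal G$, the values $h_n(t,x_i)$ with $\tau/2\le t\le T$ have a deterministic lower bound. Choose $A_0>1$ such that they all exceed $\max_{k,i}u(t_k,x_i)+1-A_0$. Next choose a small $\eta<\tau/2$, and then a much smaller $\zeta<\eta$. The event $\mathcal H$ consists of the following requirements.

Between the times $t_{k-1}$ and $t_k-\zeta$, require
$$\mathcal L_n(p,q)\le\min\big(u(q)-u(p),\,d(p,q)\big)+\eta(1+|x|+|y|),\qquad x,y\in\mathbb R.\tag{2.17}$$
Since $u$ is Lipschitz, $d-u(q)+u(p)\le C-2|y-x|$. So, for large $n$, (2.17) follows from $\mathcal T$ together with $F_n(u,Q',\eta)$, for a sufficiently wide rectangle $Q'$ between these times. Its probability is thus bounded below by (2.2) and (2.8).

Between the times $t_k-\zeta$ and $t_k$, the requirement depends on $\phi:=h_n(t_k-\zeta,\cdot)$. Let $\mu_i$ be the uniform probability measure on $[t_k-\zeta,t_k]\times\{x_i\}$, and put
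$$\Phi_i(a):=\sup_x\big(\phi(x)+e_{a\mu_i}(t_k-\zeta,x;t_k,x_i)\big).$$
This function is nondecreasing and $1$-Lipschitz, and $\Phi_i(a)\ge\phi(x_i)+a$. Let $a_i$ be the least multiple of $\eta$ in $[0,A_0]$ with $\Phi_i(a_i)\ge u(t_k,x_i)$. Such a multiple exists on $\mathcal G$; if there is none, put $a_i=0$. With $\mu=\sum a_i\mu_i$, require between these two times that
$$\mathcal L_n\le e_\mu+\eta(1+|x|+|y|)\quad(x,y\in\mathbb R),\qquad\mathcal L_n\ge e_\mu-\eta\quad(|x|,|y|\le R+2).\tag{2.18}$$

Only finitely many $\mu$ occur. By (e), the conditions (2.18) with $|x|+|y|\le D$ hold with probability at least $e^{-Cn}$ for large $n$, with $C$ independent of $D$. For the other conditions, rescale the slab to unit duration, use stationarity and (b) on unit squares, and take a union bound. Since $e_\mu\ge d$, they fail with probability at most $e^{-2Cn}$ if $D$ is large. By independence of successive time intervals, $\mathcal H$ has the required probability.

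We claim that each interval transforms a bound $h_n\le u+\varepsilon'(1+|x|)$ at its start, with $\varepsilon'\le1$, into the same bound at its end with $\varepsilon'$ replaced by $C'(\varepsilon'+\eta)$. Here $C'$ depends only on $u$ and $T$. For (2.17) this follows from $d-u(q)+u(p)\le C-2|y-x|$.

For (2.18), consider a path from $x$ to $y$ whose positions cover an interval of length $w$. If $w\ge\eta$, its value is at most $\sum a_i-w^2/\zeta$, and for small $\zeta$ this absorbs the $O(w)$ change in the bound between $x$ and $y$. If $w<\eta$, it meets at most one segment. If it meets none with $a_i>0$, its value is nonpositive. If it meets the $i$-th and $a_i>0$, remaining at $x_i$ after its last visit can only increase its value. Hence $\phi(x)$ plus its value is at most
$$\Phi_i(a_i)\le\Phi_i(a_i-\eta)+\eta<u(t_k,x_i)+\eta,$$
and $|y-x_i|<\eta$. This proves the claim.

Starting from $f\le u(0,\cdot)$, the first inequality of (2.16) follows once $\eta$ is small in terms of $\tau$. For small $\zeta$, the same upper bound shows that points with $|x-x_i|>1$ contribute less than $u(t_k,x_i)-1$ to $\Phi_i(a_i)$. On $\mathcal G$, (2.18) then gives
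$$h_n(t_k,x_i)\ge\Phi_i(a_i)-\eta\ge u(t_k,x_i)-\eta .$$
This is the second inequality of (2.16), and Theorem 2 is proved.

*Remark.* The function $\kappa(m)$ is the spatial persistence exponent of the flat KPZ fixed point, a rescaled Airy$_1$ process (see [FF]), so (2.11) gives $\kappa(m)\sim c_*m^{5/2}$. The constant also has an independent check, not used above. At density $1/2$, the tail found in [DL] assigns to a small excess current $j$ of TASEP the cost $\frac{32\sqrt3}{5\pi}j^{5/2}$ per site and unit time. In the scaling of [MQR], $j=\epsilon v/4$ and a unit of area corresponds to $4\epsilon^{-5/2}$ microscopic units, which gives exactly $c_*v^{5/2}$. Only leading exponential orders are obtained here, and the joint lower tail for several initial profiles coupled through one landscape is not determined.
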